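# Undistributed Idempotent Expansions for Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idempotent methods for stochastic control use the min-plus distributive property to write the value function as a pointwise minimum of quadratic forms. We study what is gained by not distributing, and keeping instead a network of minima and averages of forms. If a function has a Hölder continuous Hessian, every Boolean circuit that evaluates it approximately can be converted into such a network. The forms share one Hessian, which stays bounded as the error $\varepsilon$ tends to zero. The conversion increases size at most quasi-polynomially, and polynomially for circuits of polylogarithmic depth. For switching problems with a fixed horizon and number of modes, identity diffusion, and bounded Lipschitz data that are efficiently computable in parallel, we obtain expansions of size polynomial in $1/\varepsilon$ and the dimension $n$. A pointwise minimum of the same forms needs order $\varepsilon^{-n/2}$ terms. Semiconcavity alone is not enough: for certain switched linear-quadratic problems with degenerate noise and easily computed values, every network of forms with bounded Hessians has size at least of order $\varepsilon^{-c\sqrt n}$.

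## I. Introduction

Idempotent numerical methods represent a value function as a pointwise minimum, or maximum, of simple functions. They were first developed for deterministic control [3], [11], [24]. Kaise and McEneaney [20] carried the approach over to continuous-time stochastic control; see also [2]. There the dynamic programming operator contains an expectation as well as a minimum. The min-plus distributive property removes the expectation and leaves a minimum of quadratic forms. The number of forms then grows very quickly, and one hopes to control it by projecting onto a short expansion at each step.

There is a limit to what projection can achieve. Gaubert, McEneaney and Qu [14] considered forms with a common Hessian that strictly dominates that of a $C^2$ value function. They showed that error $\varepsilon$ in dimension $n$ requires order $\varepsilon^{-n/2}$ forms. This is so however easy the function is to compute by other means.

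We show that this barrier is created by the distributive step. An *undistributed expansion* is built from forms by taking minima and averages, and may reuse intermediate results. Suppose that a function with Hölder continuous Hessian is evaluated within $\varepsilon$ by a Boolean circuit of size $s$ and depth $D$. The circuit may come from any finite-precision numerical method. Theorem 4.3 gives an undistributed expansion with error $(2n)^C\varepsilon$ and size

$$s^{C(1+\log D/\log\log s)}.$$

For small $\varepsilon$, the forms can be those to which the bound of [14] applies. If their common Hessian is allowed to be polynomially large in $n$, the statement holds for every $\varepsilon\le1$. Evaluating an expansion is itself a numerical method, so at most a quasi-polynomial improvement is possible when the length of the coefficients is counted.

Two consequences are derived. For the nonlinear switching problems described in the abstract, the continuous-time value function has expansions of size polynomial in $n$ and $1/\varepsilon$ (Theorem 5.1). For the quadratic class of [20], with finitely many controls, nondegenerate noise and a fixed number of time steps, the size is polylogarithmic in $1/\varepsilon$ (Corollary 6.1). In the other direction, Theorem 6.2 gives degenerate problems in that class for which the curse of dimensionality persists. That bound uses no complexity hypothesis.

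The networks considered here are related to input convex neural networks [4] and to tropical circuits with scalar gates. Lower bounds for such models appear in [16], [17]. Our doubling identity is of the kind used for the disc in [6] and for Newton polygons in [18]. Shifted grids and incrementally encoded Taylor coefficients are familiar from the theory of general neural networks [22], [26], where subtraction is available. Without it, a direct simulation of a circuit can double the Hessian at every layer. We avoid this by reading a minimum as the move of a prover and an average as a public coin. We then use the interactive proofs of Fortnow and Lund [13] and Goldwasser, Kalai and Rothblum [15]. We know of no earlier use of these for idempotent approximation.

The results concern the size of representations. They do not provide a pruning rule for backward propagation, and no attempt is made to optimize exponents.

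## II. Problem Definition and Expansions

We use the problem class of [20]. The state $\xi_t\in\mathbb R^n$ obeys

$$d\xi_t=f(\xi_t,u_t,\mu_t)\,dt+\sigma(\xi_t,u_t,\mu_t)\,dB_t. \tag{1}$$

The controls are progressively measurable, with $u_t$ in a compact set $U$ and $\mu_t\in\mathcal M=\{1,\dots,M\}$. The value function is

$$V(t,x)=\inf_{u,\mu}\mathbf E\Big[\int_t^T l(\xi_r,u_r,\mu_r)\,dr+\Psi(\xi_T)\ \Big|\ \xi_t=x\Big]. \tag{2}$$

With $\Delta=T/N$ and $t_k=k\Delta$, its time discretization is given by $V^N(T,\cdot)=\Psi$ and

$$V^N(t_k,x)=\inf_{u,m}\Big\{l(x,u,m)\Delta+\mathbf E\,V^N\big(t_{k+1},x+f(x,u,m)\Delta+\sigma(x,u,m)B_\Delta\big)\Big\}. \tag{3}$$

A *form* is a polynomial of degree at most two. If the dynamics are affine, the costs are forms, and the controls and noise take finitely many values, then unrolling (3) produces an object of the following type.

*Definition 2.1:* An *undistributed expansion* of size $K$ is a list $G_1,\dots,G_K$ of functions on $\mathbb R^n$. Each entry is a form, or is obtained from earlier entries as

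$$\min\{G_i,G_j\}\qquad\text{or}\qquad\theta G_i+(1-\theta)G_j,$$

with a constant $\theta\in[0,1]$. It is a *$\lambda$-expansion* if every form has Hessian $\lambda I$, and it is *flat* if it contains no averages. Its *error* for a function $W$ is $\sup_X|G_K-W|$, where $X=[-1,1]^n$.

Flat expansions are long. Suppose that $W-\frac{\lambda_0}2|x|^2$ is concave and $\lambda>\lambda_0$. For each form $g$ used in a flat $\lambda$-expansion with error $\varepsilon$, the function $g-W$ is $(\lambda-\lambda_0)$-strongly convex and at least $-\varepsilon$ on $X$. The set where it is at most $\varepsilon$ therefore has diameter at most $4\sqrt{\varepsilon/(\lambda-\lambda_0)}$. These sets cover $X$, and so

$$K\ge\Big(\frac{\lambda-\lambda_0}{16\,\varepsilon}\Big)^{n/2}. \tag{4}$$

This is the barrier of [14].

Let $X^+=[-2,2]^n$, and let logarithms be to base two. We make the following assumptions on the function $W$ to be expanded.

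**(H1)** $W\in C^2(X^+)$. For some $\alpha\in(0,1]$ and some power of two $L\ge1$,

$$|W(x)|\le L,\qquad\|\nabla^2W(x)-\nabla^2W(y)\|\le L|x-y|^\alpha\qquad(x,y\in X^+).$$

**(H2)** Let $\varepsilon\in(0,1]$ and $b=\lceil\log(2nL/\varepsilon)\rceil$. A Boolean circuit of size $s\ge16$ and depth $D\ge1$ takes the binary digits of any $x\in X^+\cap2^{-b}\mathbb Z^n$, and returns those of a number within $\varepsilon$ of $W(x)$.

Boolean gates have two inputs. The size includes the input bits, so $s\ge nb$. Under (H1), $\lambda_0$ denotes the least nonnegative number with $\nabla^2W\preceq\lambda_0I$ on $X^+$.

In Sections III and IV, $C$ denotes constants depending at most on $\alpha$, and $C_n$ denotes quantities bounded by $(2n)^C$. Both may change from line to line.

## III. The Distributive Property in Reverse

An average of two minima is a minimum over all pairs of their terms. We use this to generate many forms with few operations. For $\gamma\ge0$ and $u,v\in\mathbb R$, let

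$$\phi(\theta)=(1-\theta)u+\theta v-\gamma\theta(1-\theta),\qquad\Gamma_\gamma(u,v)=\min_{0\le\theta\le1}\phi(\theta).$$

The function $\Gamma_\gamma$ is nondecreasing in each argument and commutes with adding a constant to both. Also,

$$\Gamma_\gamma(u,v)\ge\min\{u,v\}-\gamma/4,\qquad\Gamma_\gamma(u,v)=\min\{u,v\}\ \text{ if }|u-v|\ge\gamma. \tag{5}$$

In particular, $\Gamma_0$ is the minimum. Direct computation gives, for $y_0\le y_1$ and $r\ge0$,

$$\Gamma_{(y_1-y_0)^2}\big((t-y_0)^2,(t-y_1)^2\big)=\operatorname{dist}(t,[y_0,y_1])^2, \tag{6}$$

$$\Gamma_{4r^2}(r^2+2rt,\ r^2-2rt)=-t^2+(|t|-r)_+^2. \tag{7}$$

*Lemma 3.1:* Let $E_0=u$, $O_0=v$, and

$$E_{k+1}=\min\{E_k,O_k\},\qquad O_{k+1}=\tfrac12(E_k+O_k)-\gamma4^{-k-1}.$$

Then $E_{k+1}$ is the minimum of $\phi$ over $[0,1]\cap2^{-k}\mathbb Z$. In particular, $0\le E_{k+1}-\Gamma_\gamma(u,v)\le\gamma4^{-k}$.

*Proof:* We show by induction that $E_k$ and $O_k$ are the minima of $\phi$ over the even and the odd multiples of $2^{-k}$ in $[0,1]$. The step for $E_{k+1}$ is immediate. If $\theta$ is an even multiple and $\theta'$ an odd one, their midpoint is an odd multiple of $2^{-k-1}$, and

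$$\tfrac12\big(\phi(\theta)+\phi(\theta')\big)=\phi\big(\tfrac{\theta+\theta'}2\big)+\tfrac\gamma4(\theta-\theta')^2.$$

Here $|\theta-\theta'|\ge2^{-k}$. Every odd multiple of $2^{-k-1}$ in $[0,1]$ is the midpoint of a pair for which equality holds. ∎

It will be convenient to allow more operations and keep account of their cost. A *program* is a list of functions, each with a *curvature* $\chi\ge0$, of the following types:

1. A form. Its curvature is the least $\chi\ge0$ such that its Hessian is at most $\chi I$.
2. $\beta G_i+\beta'G_j$, with constants $\beta,\beta'\ge0$. Its curvature is $\beta\chi_i+\beta'\chi_j$.
3. $\Gamma_\gamma(G_i,G_j)$. Its curvature is $\max\{\chi_i,\chi_j\}$.

The output and the curvature of a program are those of its last entry.

*Lemma 3.2:* Suppose that a program of length $K$ has curvature at most $\lambda$. Suppose that $\lambda$ and all numerical coefficients in the program have modulus at most $R\ge2$. Then, for $\varepsilon\le1$, the output has a $\lambda$-expansion with error at most $\varepsilon$ and size at most $(2Kn\log(R/\varepsilon))^C$.

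*Proof:* Subtract $\frac\chi2|x|^2$ from each entry of curvature $\chi$. The new entries obey the same rules, once a nonnegative multiple of $-|x|^2$ is added to one argument of each $\Gamma_\gamma$. One more such addition gives the original output minus $\frac\lambda2|x|^2$.

All forms are now concave. Each is an affine function plus at most $n$ terms $-\beta(e\cdot x)^2$ with $|e|=1$. On $X$, these terms are given by (7) with $r=\sqrt n$. We obtain a program of length $K'=O(Kn)$ whose forms are affine and whose coefficients are at most $R'=(2nR)^{O(K)}$.

Replace each $\Gamma_\gamma$ by $E_{k+1}$. An entry magnifies earlier errors by at most $2R'$, so $k=O(K'\log(R'/\varepsilon))$ gives total error at most $\varepsilon$.

What remains is a list of $K''$ affine forms, minima and nonnegative combinations. Divide its $i$th entry by $(2R')^i$. Each rescaled entry is a form, or follows from earlier rescaled entries and the form $0$ by at most three minima or averages. Finally, multiply every form by $(2R')^{K''}$ and add $\frac\lambda2|x|^2$ to it. Both changes pass through minima and averages to the output. ∎

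The coefficients produced here have magnitude at most exponential in a polynomial of the size bound. An expansion with such coefficients can be evaluated entry by entry by a Boolean circuit of polynomial size. This is the converse mentioned in Section I.

We also need to represent discontinuous functions. We say that a program with output $G$ *covers* $g$ on $E\subset X$ if

$$G\ge g\ \text{ on }X,\qquad G=g\ \text{ on }E.$$

All operations in a program are monotone. Hence, if $g$ is built from $g_1,\dots,g_k$ by these operations, substituting covers of the $g_i$ on $E$ gives a cover of $g$ on $E$.

*Lemma 3.3:* Let $g:\mathbb R\to[-1,1]$ have period $\omega\le4$. Suppose that $g$ is a polynomial of degree at most two between consecutive points of $Y=y+\omega'\mathbb Z$, where $\omega'\in\{\omega,\omega/2\}$. Let $0<\ell\le\omega'/2$. Then $g(x_i)$ is covered on $\{x\in X:\operatorname{dist}(x_i,Y)\ge\ell\}$ by a program of length $O(\log(8/\omega))$ and curvature at most $C/\ell^2$.

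*Proof:* Write $t=x_i$. Take $y_0\le-1$ and $y_1=y_0+2^k\omega\ge1$. With $u$, $v$ and $\gamma$ as in (6), we have $\phi(\theta)=(t-y_0-\theta2^k\omega)^2$. Lemma 3.1 then gives $\operatorname{dist}(t,y_0+\omega\mathbb Z)^2$ exactly on $[-1,1]$. Consequently, for any strictly convex parabola $u$, the function

$$u^{\rm per}(t)=\min_{k\in\mathbb Z}u(t-k\omega)$$

has a program of length $O(\log(8/\omega))$ and curvature $u''$.

Modulo $\omega$, the set $\{\operatorname{dist}(\cdot,Y)\ge\ell\}$ is a union of eight intervals $I=[y_0,y_1]$ of length at most $\omega/8$. Fix one, and let $g_I$ be the polynomial that equals $g$ near $I$. It is bounded by $1$ on an interval of length at least $\omega/2$ containing $I$, so

$$|g_I(t)|\le C\big(1+\operatorname{dist}(t,I)^2/\omega^2\big).$$

Let $\beta=C'/\ell^2$, with $C'$ a large absolute constant. Then $g_I+\beta\operatorname{dist}(\cdot,I)^2\ge g$ on $\mathbb R$. Indeed, $g_I=g$ at distance less than $\ell$ from $I$, and elsewhere the left side is at least $1$.

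Put $u=g_I+\beta(t-y_0)^2$, $v=g_I+\beta(t-y_1)^2$ and $\gamma=\beta|I|^2\le\beta\omega^2/64$. These parabolas are strictly convex and lie above $g$. By monotonicity,

$$\Gamma_\gamma(u^{\rm per},v^{\rm per})(t)=\min_{k,k'}\Gamma_\gamma\big(u(t-k\omega),v(t-k'\omega)\big).$$

By (6), the terms with $k=k'$ are translates of $g_I+\beta\operatorname{dist}(\cdot,I)^2$. If $k\ne k'$, then $t$ is at distance at least $7\omega/16$ from $y_0+k\omega$ or from $y_1+k'\omega$. One argument is therefore at least $\beta\omega^2/6$. By (5), the term either equals the smaller argument or is at least $\beta\omega^2/6-5\gamma/4\ge1$. In both cases it is at least $g(t)$.

Thus $\Gamma_\gamma(u^{\rm per},v^{\rm per})\ge g$, with equality on $I+\omega\mathbb Z$. Take the minimum over $I$. ∎

## IV. Expansions from Algorithms

We will write $W$ as a sum of corrections at finer and finer scales. The coefficients of each correction are proposed by a minimum and checked against the circuit in (H2). Two results are needed.

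The first performs the check with a curvature that does not depend on the size of the circuit. It is the sum-check protocol [23], applied layer by layer as in [13], [15] and written as a dynamic program. We include the proof because we must count all of its states.

*Proposition 4.1:* Consider a Boolean circuit with input $z\in\{0,1\}^{n'}$, one output, size $s\ge16$ and depth $D\ge1$. There is a program $\Pi$ of length at most $s^{C(1+\log D/\log\log s)}$, built from constants and $2n'$ arguments $y_{k,0},y_{k,1}$, with the following properties.

(i) If $y_{k,\beta}=\mathbf 1\{z_k\ne\beta\}$ for all $k,\beta$, then $\Pi=0$ when the circuit accepts $z$, and $\Pi\ge1/2$ otherwise.

(ii) If the arguments have curvature at most $\chi$, then $\Pi$ has curvature at most $n'\chi$.

*Proof:* Let $h=\lceil\sqrt{\log s}\,\rceil$, $m=\lceil\log s/\log h\rceil$ and $R=(3m+2)D$. Let $\mathbb F$ be a field of prime order $q\in[4hR,8hR]$, and let $H\subset\mathbb F$ have $h$ elements.

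Using identity gates, arrange the circuit in layers $0,\dots,D$, each indexed by $H^m$ and padded with zeros. Let $A_d:\mathbb F^m\to\mathbb F$ be the polynomial, of degree less than $h$ in each variable, that interpolates the values in layer $d$. Every Boolean gate is a multilinear function of its two inputs. Hence

$$A_d(r)=\sum_{u,v\in H^m}\big[\psi_0+\psi_1A_{d-1}(u)+\psi_2A_{d-1}(v)+\psi_3A_{d-1}(u)A_{d-1}(v)\big], \tag{8}$$

where the $\psi_i=\psi_{d,i}(u,v,r)$ have degree less than $h$ in each variable and do not depend on $z$.

We split (8) into steps that each involve one variable. This gives polynomial maps $F_0,\dots,F_R:\mathbb F^{3m}\to\mathbb F^2$ in $w=(u,v,r)$. For layer $d$, write $A=A_{d-1}$, start from $(A(u),A(u))$, and proceed as follows.

- For $k=1,\dots,m$, pass to $\big(A(u),A(v_1,\dots,v_k,u_{k+1},\dots,u_m)\big)$.
- Pass to the summand of (8), placed in both components.
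- Sum over $H$ in each of the $2m$ variables of $(u,v)$ in turn.
- Rename $r$ as $u$, which gives $(A_d(u),A_d(u))$.

Every $F_i$ has degree less than $2h$ in each variable. Moreover, $F_i(w)$ is determined by the restriction of $F_{i-1}$ to one axis-parallel line. For steps of the first kind, this is the line through $w$ in the direction of $u_k$. Thus

$$F_i(w)=\Phi_{i,w}(F_{i-1}\circ\Lambda_{i,w}),$$

where the line $\Lambda_{i,w}:\mathbb F\to\mathbb F^{3m}$ and the map $\Phi_{i,w}$ do not depend on $z$.

The program has an entry $Y_i(w,a)$ for each assertion $F_i(w)=a$. Let $Y_0(w,a)$ be the minimum of $1$ and of the sums $\sum_ky_{k,z'_k}$, over all inputs $z'$ for which $F_0(w)=a$. Since $A_0(u)$ is a linear function of the input, a shortest-path recursion over its partial sums computes $Y_0(w,a)$ with $O(n'q)$ entries. For $i\ge1$, let

$$Y_i(w,a)=\min\Big\{1,\ \min_{\pi:\ \Phi_{i,w}(\pi)=a}\ \frac1q\sum_{t\in\mathbb F}Y_{i-1}\big(\Lambda_{i,w}(t),\pi(t)\big)\Big\}, \tag{9}$$

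where $\pi$ ranges over pairs of univariate polynomials of degree less than $2h$.

Take the arguments as in (i), so that all entries are nonnegative. We claim that $Y_i(w,a)=0$ if the assertion is true, and $Y_i(w,a)\ge(1-2h/q)^i$ if it is false. This is clear for $i=0$. For a true assertion, choose $\pi=F_{i-1}\circ\Lambda_{i,w}$ in (9). For a false one, every admissible $\pi$ differs from that restriction, and so agrees with it at fewer than $2h$ points. The claim follows by induction.

Let $\Pi$ be the entry asserting that the output gate has value $1$. Then (i) holds, because $(1-2h/q)^R\ge1/2$. Each $Y_0$ has curvature at most $n'\chi$, and (9) does not increase curvature, so (ii) holds.

The length is $O\big(Rq^{3m}(q^{4h+1}+n'q^3)\big)$. Since $m+h=O(\log s/\log\log s)$ and $\log q=O(\log D+\log\log s)$, this gives the stated bound. ∎

For the second result, assume (H1) and (H2). Let

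$$\delta_j=2^{-j},\qquad\eta_j=L\,2^{-2j-\lfloor\alpha j\rfloor}.$$

Let $J$ be the largest integer with $\eta_J\ge\varepsilon$. Then $\eta_J<8\varepsilon$ and $2^J\le L/\varepsilon$. Let $\nu$ be the power of two with $n<\nu\le2n$, and let $\rho=1/(2\nu)$.

Given a level $j\in\{0,\dots,J\}$ and a shift $a\in\{0,\dots,\nu-1\}$, write each $x\in X$ as

$$x=\delta_j\Big(z+\frac a\nu\mathbf 1+\zeta\Big),\qquad z\in\mathbb Z^n,\quad\zeta\in[0,1)^n.$$

The vector $z$ specifies the *cell* containing $x$, and $\zeta$ is the local coordinate. Every such cell lies in $X^+$. Its *core* is the part where $\zeta\in[\rho,1-\rho]^n$. Let $X_{j,a}$ be the set of points of $X$ lying in a core. A coordinate of $x$ can violate the core condition for at most one shift. Since $\nu>n$,

$$\bigcup_aX_{j,a}=X\qquad\text{for each }j. \tag{10}$$

In each cell $c$, apply the circuit of (H2) at the nodes $\zeta=\iota/2$, where $\iota$ is a multi-index with $|\iota|\le2$. These nodes lie in $2^{-b}\mathbb Z^n$. Round the results down to multiples of $\eta_j$, and let $W_c$ be the interpolating form. In the variable $\zeta$, each coefficient of $W_c$ is an integer combination of the data, with weights of absolute sum at most $16$.

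Compare $W_c$ with the second-order Taylor polynomial of $W$ at the corner of $c$. They differ by at most $C_n\eta_j$ at the nodes, and hence in every coefficient. It follows that

$$\|\nabla^k(W_c-W)\|\le C_n\eta_j\delta_j^{-k},\qquad k=0,1,2, \tag{11}$$

at all points of $X^+$ within distance $n\delta_j$ of $c$.

Let $W_{j,a}$ be the discontinuous function equal to $W_c$ on each cell $c$ of level $j$ and shift $a$. Set $W_{-1,a}=0$ and $X_{-1,a}=X$.

*Proposition 4.2:* For $0\le j\le J$ and all shifts $a,a'$, the function $W_{j,a}-W_{j-1,a'}$ is covered on $X_{j,a}\cap X_{j-1,a'}$ by a program $H_{j,a,a'}$. Its length is at most $s^{C(1+\log D/\log\log s)}$, its coefficients are at most $(2nL/\varepsilon)^C$, and its curvature is at most

$$C_nL(j+1)2^{-\alpha j}.$$

*Proof:* Let $(z,\zeta)$ and $(z',\zeta')$ be the coordinates of $x$ at the two levels; for $j=0$, omit the second pair. Write

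$$W_{j,a}(x)-W_{j-1,a'}(x)=\sum_{|\iota|\le2}\kappa_\iota(z,z')\,\zeta^\iota.$$

Applying (11) at the nodes of the smaller cell gives $|\kappa_\iota|\le\bar\kappa$, where $\bar\kappa=C_n\eta_j$. For $j=0$, this follows instead from $|W|\le L$.

Next, $\zeta'=(\zeta+e)/2$ with $e\in\nu^{-1}\mathbb Z^n$, and $\eta_{j-1}$ is a multiple of $\eta_j$. Hence each $\kappa_\iota$ is a multiple of $\eta_j/(4\nu^2)$. The coefficients therefore lie in a fixed set $\mathcal K\subset[-\bar\kappa,\bar\kappa]$ with at most $C_n$ elements.

Encode $z_i$ by the $j+2$ binary digits of $z_i+2^{j+1}$, and encode $z'$ likewise. This takes $n'\le2n(j+2)$ bits. The statement $\kappa_\iota(z,z')=\kappa$ is decided by $O(n^2)$ parallel copies of the circuit of (H2), together with fixed-point arithmetic. The resulting circuit has size at most $s^C$ and depth at most $D+C\log^2s$. Let $\Pi_{\iota,\kappa}$ be its program from Proposition 4.1. With the exact digit indicators as arguments, we have throughout $X$

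$$W_{j,a}-W_{j-1,a'}=\sum_{|\iota|\le2}\ \min_{\kappa\in\mathcal K}\big\{\kappa\zeta^\iota+4\bar\kappa\,\Pi_{\iota,\kappa}\big\}. \tag{12}$$

Indeed, the correct $\kappa$ contributes $\kappa_\iota\zeta^\iota\le\bar\kappa$, and every other one contributes at least $-\bar\kappa+2\bar\kappa$.

It remains to cover the ingredients of (12). Each digit indicator, and each of $\pm\zeta_i$ and $\pm\zeta_i^2$, is a periodic function of $x_i$ whose breakpoints are cell boundaries. Lemma 3.3 with $\ell=\rho\delta_j$ covers them with curvature at most $C_n4^j$. For the mixed monomials, (7) gives

$$\pm\zeta_i\zeta_k=\tfrac12\zeta_i^2+\tfrac12\zeta_k^2+\tfrac12\Gamma_{16}(4+4t,\,4-4t),\qquad t=\zeta_i\mp\zeta_k.$$

Both $t$ and $-t$ are sums of functions already covered.

Substitute these covers in (12). By Proposition 4.1(ii), the curvature is at most $C_n\eta_jn'4^j\le C_nL(j+1)2^{-\alpha j}$. The bounds on length and coefficients follow from the construction. ∎

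We can now prove the main result.

*Theorem 4.3:* Assume (H1) and (H2). There are constants $C$, depending only on $\alpha$, such that $W$ has a $\lambda$-expansion with error at most $(2n)^C\varepsilon$ and size at most

$$s^{C(1+\log D/\log\log s)}$$

in each of the following cases:

(a) $\lambda=(2n)^CL$, and $\varepsilon\in(0,1]$ is arbitrary.

(b) $\lambda$ is any number greater than $\lambda_0$, and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends on $n,L,\alpha,\lambda_0,\lambda$.

The size is thus $\exp(O(\log^2s))$ in general, and $s^{O(k)}$ if $D\le(\log s)^k$ with $k\ge1$.

*Proof:* Suppose that at some level $j_0\le J$ we have programs $G_{j_0,a}$ covering $W_{j_0,a}$ on $X_{j_0,a}$. For $j>j_0$, define

$$G_{j,a}=\min_{a'}\{G_{j-1,a'}+H_{j,a,a'}\}. \tag{13}$$

By induction, every term of this minimum is at least $W_{j,a}$ on $X$. If $x\in X_{j,a}$, then (10) provides $a'$ with $x\in X_{j-1,a'}$, and that term equals $W_{j,a}(x)$. So $G_{j,a}$ covers $W_{j,a}$ on $X_{j,a}$.

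Let $G=\min_aG_{J,a}$. By (10) and (11), $|G-W|\le C_n\varepsilon$ on $X$. The curvature of $G$ exceeds the largest curvature at level $j_0$ by at most

$$C_nL\sum_{j>j_0}(j+1)2^{-\alpha j}. \tag{14}$$

The recursion uses at most $(J+1)\nu^2\le s^C$ programs from Proposition 4.2.

For (a), take $j_0=-1$ and $G_{-1,a}=0$. Then (14) is at most $C_nL$, and Lemma 3.2 gives the expansion.

For (b), let $\theta=(\lambda-\lambda_0)/4$. We choose $j_0$ large, independently of $\varepsilon$, and take $\varepsilon_0\le\eta_{j_0}$. In particular, we require (14) to be at most $\theta$. It suffices to construct the $G_{j_0,a}$ with curvature at most $\lambda_0+3\theta$. Write $\delta=\delta_{j_0}$, and let $C_1$ denote constants independent of $\delta$ and $\varepsilon$.

Fix a cell $c$ of level $j_0$ that meets $X$, with corner $x_c$. For small $\delta$, (11) shows that

$$A=(\lambda_0+\theta)I-\nabla^2W_c\succeq0.$$

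Let $(\beta_i,e_i)$ be orthonormal eigenpairs of $A$, and let $\mathcal R=\{y:|e_i\cdot(y-x_c)|\le\sqrt n\,\delta\text{ for all }i\}$. This box contains $c$ and lies within $n\delta$ of $x_c$. Define

$$\begin{aligned}\widetilde W_c(x)&=W_c(x)+\tfrac12\sum_i\beta_i\big(|e_i\cdot(x-x_c)|-\sqrt n\,\delta\big)_+^2\\&=\min_{y\in\mathcal R}\Big\{W_c(y)+\nabla W_c(y)\cdot(x-y)+\tfrac{\lambda_0+\theta}2|x-y|^2\Big\}.\end{aligned}$$

The first expression and (7) give a program of curvature $\lambda_0+\theta$, and show that $\widetilde W_c=W_c$ on $c$. The second expression, with (11) and the definition of $\lambda_0$, gives on $X$

$$\widetilde W_c-W\ge\min_{r\ge0}\big\{-C_1\delta^{2+\alpha}-C_1\delta^{1+\alpha}r+\tfrac\theta2r^2\big\}\ge-C_1\delta^{2+\alpha}.$$

Now add $\theta\operatorname{dist}(x,\text{core of }c)^2$. By (7), applied in each coordinate, this term has a program of curvature $2\theta$. It vanishes on the core and is at least $\theta\rho^2\delta^2$ outside $c$. Since $W_{j_0,a}\le W+C_1\delta^{2+\alpha}$, the sum is at least $W_{j_0,a}$ on all of $X$ when $\delta$ is small. It equals $W_{j_0,a}$ on the core of $c$.

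Let $G_{j_0,a}$ be the minimum of these sums over $c$. Its length and coefficients are bounded independently of $\varepsilon$. Since $s\ge\log(1/\varepsilon)$, they are at most $s$ once $\varepsilon_0$ is small enough. Lemma 3.2 completes the proof. ∎

## V. Switching Problems with Nondegenerate Noise

We apply the theorem to the continuous-time problem (1), (2), with the mode as the only control. The drift may be nonlinear. We assume the following.

**(B1)** $\sigma=I$. The functions $f(\cdot,m)$, $l(\cdot,m)$ and $\Psi$ are bounded by $K_0$ and are $K_0$-Lipschitz, in the Euclidean norm.

**(B2)** There is $\kappa$ such that, for every integer $b\ge4n$, each component of these functions is evaluated within $2^{-b}$ on $2^{-b}\mathbb Z^n\cap[-2^b,2^b]^n$ by a Boolean circuit of size $b^\kappa$ and depth $(\log b)^\kappa$.

In this section, $C$ depends only on $\kappa$, and $C_1$ only on $\kappa,K_0,M,T$.

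*Theorem 5.1:* Under (B1) and (B2), the function $V(0,\cdot)$ satisfies (H1). There is $\lambda$ with $\lambda_0+1\le\lambda\le C_1(2n)^C$ such that, for every $\varepsilon\in(0,1]$, it has a $\lambda$-expansion with error at most $\varepsilon$ and size at most

$$C_1(2n/\varepsilon)^C.$$

For any other fixed $\lambda>\lambda_0$, the same bound holds for all sufficiently small $\varepsilon$.

By (4), a flat expansion with the first value of $\lambda$ needs at least $(16\varepsilon)^{-n/2}$ forms. To verify (H2), we use the multilevel Picard method of Hutzenthaler, Jentzen and Kruse [19], and remove its randomness by Adleman's argument [1].

*Proof:* Let $P_t$ be the heat semigroup of $B$. The Hamilton–Jacobi–Bellman equation for $v(t,x)=V(T-t,x)$ has the integral form

$$v(t)=P_t\Psi+\int_0^tP_\tau w(t-\tau)\,d\tau,\qquad w=\min_m\{l(\cdot,m)+f(\cdot,m)\cdot\nabla v\}. \tag{15}$$

Let $Z$ be standard normal in $\mathbb R^n$. Let $Y$ be independent and uniform on $(0,1)$, and put $\tau=tY^2$. Define

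$$\begin{aligned}A^m(t,x)&=\big(f(x,m)\cdot Z\big)\,\frac{\Psi(x+\sqrt tZ)-\Psi(x)}{\sqrt t},\\R^m[g](t,x)&=2\sqrt t\,\big(f(x,m)\cdot Z\big)\,g(t-\tau,x+\sqrt\tau Z).\end{aligned}$$

Gaussian integration by parts turns (15) into

$$w=\min_m\{l(\cdot,m)+\mathbf EA^m+\mathbf ER^m[w]\}. \tag{16}$$

For a random field $g$, let $\|g\|=\sup_{t,x}e^{-\beta t}(\mathbf Eg(t,x)^2)^{1/2}$. If $g$ is independent of $(Z,Y)$, then

$$\|R^m[g]\|^2\le4K_0^2\sup_{t\le T}\big(t\,\mathbf Ee^{-2\beta tY^2}\big)\|g\|^2\le4K_0^2\sqrt{T/\beta}\,\|g\|^2.$$

Choose $\beta$ so that $\|R^m[g]\|\le\|g\|/(10M)$. Then (16) is a contraction, and it has a continuous solution on $(0,T]\times\mathbb R^n$ with $|w|\le C_1$.

We first verify (H1). For bounded Lipschitz $g$, Gaussian integration by parts gives

$$|\nabla P_\tau g|\le\frac{\sup|g|}{\sqrt\tau},\qquad\|\nabla^2P_\tau g\|\le\frac{\operatorname{Lip}g}{\sqrt\tau},\qquad\|\nabla^3P_\tau g\|\le\frac{2\operatorname{Lip}g}{\tau}.$$

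The last two bounds show that $\nabla^2P_\tau g$ has $\frac12$-Hölder constant at most $2\tau^{-3/4}\operatorname{Lip}g$. For $e\in\mathbb R^n$, let $d(t)=\sup_x|w(t,x+e)-w(t,x)|$. By (15),

$$d(t)\le C_1|e|\,t^{-1/2}+K_0\int_0^t\tau^{-1/2}d(t-\tau)\,d\tau.$$

The singular Gronwall inequality gives $\operatorname{Lip}w(t)\le C_1t^{-1/2}$. Thus (15) defines a bounded classical solution for $t>0$, which is the value function by the verification theorem [12]. The same estimates bound $v(T)$, its Hessian and the $\frac12$-Hölder constant of its Hessian by $C_1$. So (H1) holds with $\alpha=1/2$ and $\lambda_0+1\le L\le C_1$.

We next verify (H2). Let $\langle\cdot\rangle_k$ denote the mean of $16^k$ independent copies, with samples shared among the modes. Set $w_0=0$ and

$$w_k=\min_m\Big\{l(\cdot,m)+\langle A^m\rangle_k+\sum_{i=1}^{k-1}\big\langle R^m[w_i-w_{i-1}]\big\rangle_{k-i}\Big\}.$$

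The expectations in the sum telescope to $\mathbf ER^m[w_{k-1}]$. Separating bias from variance, and using $\|A^m\|\le C_1\sqrt n$, we find that $e_k=\|w_k-w\|$ satisfies

$$e_k\le C_1\sqrt n\,4^{-k}+\frac1{10}\Big(e_{k-1}+\sum_{i=1}^{k-1}4^{i-k}(e_i+e_{i-1})\Big).$$

Induction gives $e_k\le C_1\sqrt n\,2^{-k}$. The number $c_k$ of samples needed for one value of $w_k$ satisfies

$$c_k\le16^k+\sum_{i=1}^{k-1}16^{k-i}(1+c_i+c_{i-1}),$$

and so $c_k\le100^k$.

Take $k=\lceil\log(C_1\sqrt n/\varepsilon)\rceil$, and average $C_1\varepsilon^{-2}$ independent copies of

$$\Psi(x+\sqrt TZ)+T\,w_k(T-TY,\ x+\sqrt{TY}Z).$$

At each $x$, this is within $\varepsilon/2$ of $V(0,x)$ with probability at least $9/10$. It uses $N_0\le C_1(2n/\varepsilon)^C$ samples.

With probability at least $9/10$, every sample satisfies $|Z|\le20nN_0$ and $Y\le1-1/(20N_0)$. All times that occur are then at least $T(20N_0)^{-k-1}$. Freeze such a sample. The estimator becomes a formula with $O(k)$ layers of sums, products and minima, applied to the data at fixed translates of $x$. Fixed-point arithmetic with $4n+O(\log^3(C_1nN_0))$ bits evaluates it within $\varepsilon/2$. By (B2), this is a Boolean circuit of size at most $C_1(2n/\varepsilon)^C$ and depth at most $C_1\log^C(2n/\varepsilon)$. For the remaining samples, use the circuit that returns zero.

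This random circuit is accurate at each point with probability at least $4/5$. Take the median of $O(n\log(2nL/\varepsilon))$ independent copies. By Hoeffding's inequality and a union bound, some realization is accurate at every grid point of (H2). Its size and depth obey bounds of the same type.

Pad the size to its upper bound $s$, so that $D\le C_1(\log s)^C$. Then

$$s^{C(1+\log D/\log\log s)}\le C_1s^C.$$

Apply Theorem 4.3 with $\varepsilon$ replaced by $(2n)^{-C}\varepsilon$. ∎

## VI. Quadratic Forms

We turn to the class treated in [20, Section V]. There,

$$f(x,u,m)=A^mx+b^m(u),\qquad\sigma(x,u,m)=\sigma^m(u).$$

The running cost is a strictly convex form in $x$, and $\Psi$ is the infimum of a bounded family of convex forms. It is shown in [20] that $V^N(0,\cdot)$ is an infimum of forms. Let $\lambda_*I$ be an upper bound for their Hessians.

*Corollary 6.1:* Fix such a problem and fix $N$. Suppose that $U$ is finite and every $\sigma^m(u)$ has rank $n$. Let $\lambda>\lambda_*$. As $\varepsilon\to0$, the function $V^N(0,\cdot)$ has $\lambda$-expansions with error at most $\varepsilon$ and size $O\big((\log(1/\varepsilon))^{Cn}\big)$, where $C$ is absolute. Flat $\lambda$-expansions need at least order $\varepsilon^{-n/2}$ forms.

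*Proof:* By (3), $V^N(0,\cdot)$ is the minimum of finitely many functions $W_{u,m}$. Each is the infimum of a subfamily of the forms above, so $\nabla^2W_{u,m}\preceq\lambda_*I$.

Each $W_{u,m}$ is also a form plus a nondegenerate Gaussian convolution of a function of quadratic growth, evaluated at an affine function of $x$. It is therefore entire, and a Taylor polynomial of degree $O(\log(1/\varepsilon))$ approximates it within $\varepsilon/2$ on $X^+$. This gives (H2) with $s=O((\log(1/\varepsilon))^{n+C})$ and $D=O((\log\log(1/\varepsilon))^2)$. Apply Theorem 4.3(b) to each $W_{u,m}$ and take the minimum. The last assertion is (4). ∎

With degenerate noise the outcome is different. Let $p\ge1$, $k=4p+1$ and $n=k(k+1)/2$. Identify $\mathbb R^n$ isometrically with the symmetric $k\times k$ matrices under the Frobenius norm, and let $E_{ij}$ be the matrix units. Take $T=1$, a scalar Brownian motion, and

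$$d\xi_t=(\Omega^{\mu_t}\xi_t-\xi_t\Omega^{\mu_t})\,dt+I\,dB_t,\qquad l=\tfrac12|x|^2,\qquad\Psi=\tfrac12|x+E_{11}|^2. \tag{17}$$

The modes $\Omega^m$ are $0$ and $\pm k\pi(E_{i,i+1}-E_{i+1,i})$ for $i<k$.

The solution is $\xi_t=R_txR_t^T+B_tI$, where $\dot R=\Omega^\mu R$ and $R_0=I$. Any unit vector can be carried to the first coordinate vector by $k-1$ plane rotations, each taking time at most $1/k$. Hence

$$V(0,x)=|x|^2+\lambda_{\min}(x)+c_0 \tag{18}$$

for a constant $c_0$. This function is semiconcave, and it has Boolean circuits of size polynomial in $n$ and $\log(1/\varepsilon)$.

*Theorem 6.2:* There is an absolute constant $c>0$ with the following property. Consider any undistributed expansion of (18) with error at most $\varepsilon$, whose forms have Hessians of norm at most $\lambda$, where $\lambda\ge2$. Its size $K$ satisfies

$$2K+1\ge\Big(\frac c{n^4\lambda\varepsilon}\Big)^{p/128}.$$

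Here $p$ is of order $\sqrt n$. The proof passes to a nonnegative factorization, following Yannakakis [25]. Lower bounds for polyhedral approximations of the semidefinite cone appear in [7], [10]; our concern is the power of $\varepsilon$.

The next lemma uses the direct-sum method of [5], [8], together with the principle of [9] that small discrepancy forces large information cost. The spherical Radon transform was used for a related purpose in [21].

*Lemma 6.3:* Let $0<t\le1/2$. Let $S(a,b)=\sum_{e=1}^ru_e(a)v_e(b)$, where $u_e,v_e$ are bounded nonnegative Borel functions on $(\mathbb S^3)^p$. Write $y=\sum_ja_j\cdot b_j$. Suppose that $3/4\le S\le1$ when $y=0$, and $S\le1/4$ when $y=t$. Then $r+1\ge(c/t)^{p/16}$, with $c>0$ absolute.

*Proof:* Let $T_tg(a)$ be the mean of $g$ over $\{b\in\mathbb S^3:a\cdot b=t\}$. On spherical harmonics of degree $d$, this operator has eigenvalue

$$\frac{\sin((d+1)\vartheta)}{(d+1)\sin\vartheta},\qquad t=\cos\vartheta.$$

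These eigenvalues are Lipschitz in $t\in[0,1/2]$, uniformly in $d$. Thus, on $L^2$ of the uniform probability measure,

$$\|T_t-T_0\|\le Ct. \tag{19}$$

Let $(a_j,b_j)$, $j\le p$, be independent uniformly distributed orthogonal pairs. Given them, let a random index $E$ equal $e$ with probability $u_e(a)v_e(b)$, and let $E=0$ otherwise. Then $\mathbf P(E=0)\le1/4$.

Put $Z_j=(a_{<j},b_{>j})$, and let $\mathcal I$ denote mutual information, with natural logarithms. Independence of the pairs and the chain rule give

$$\sum_j\mathcal I(E;a_j\mid b_j,Z_j)\le\sum_j\mathcal I(E;a_j\mid a_{<j},b)\le\ln(r+1).$$

The same bound holds for $\sum_j\mathcal I(E;b_j\mid a_j,Z_j)$. Fix $j$ for which both summands are at most $I_0=\frac2p\ln(r+1)$.

Given $Z_j$, $a_j$ and $b_j$, the variables $a_{>j}$ and $b_{<j}$ are independent. Averaging over them gives functions $\bar u_e,\bar v_e$ on $\mathbb S^3$, depending on $Z_j$, such that

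$$\mathbf P(E=e\mid Z_j,a_j,b_j)=\bar u_e(a_j)\bar v_e(b_j).$$

The hypotheses on $S$ imply

$$\sum_e\langle\bar u_e,T_0\bar v_e\rangle\le1,\qquad\sum_e\langle\bar u_e,T_t\bar v_e\rangle\le\tfrac14. \tag{20}$$

Each of the two informations is the mean logarithm of a likelihood ratio. On $\{E=e\}$ with $e\ne0$, these ratios are $\bar u_e(a_j)/T_0\bar u_e(b_j)$ and $\bar v_e(b_j)/T_0\bar v_e(a_j)$. The negative part of a log-likelihood ratio has mean at most $1$. Let $\Theta=\exp(8(I_0+1))$. By Markov's inequality, with probability at least $1/2$,

$$E\ne0,\qquad\bar u_E(a_j)\le\Theta\,T_0\bar u_E(b_j),\qquad\bar v_E(b_j)\le\Theta\,T_0\bar v_E(a_j). \tag{21}$$

For $\sigma,\tau>0$, let

$$\mathcal A=\{\bar u_e\ge\sigma,\ \Theta T_0\bar v_e\ge\tau\},\qquad\mathcal B=\{\bar v_e\ge\tau,\ \Theta T_0\bar u_e\ge\sigma\}.$$

The integral $\iint\mathbf 1_{\mathcal A}(a)\mathbf 1_{\mathcal B}(b)\,d\sigma\,d\tau$ is at most $\bar u_e(a)\bar v_e(b)$, with equality under the two inequalities in (21). The measures of these sets satisfy

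$$\iint|\mathcal A|\,d\sigma\,d\tau=\iint|\mathcal B|\,d\sigma\,d\tau=\Theta\langle\bar u_e,T_0\bar v_e\rangle.$$

Using (19) and (20), we obtain

$$\begin{aligned}\frac12&\le\mathbf E\sum_e\iint\langle\mathbf 1_{\mathcal A},T_0\mathbf 1_{\mathcal B}\rangle\,d\sigma\,d\tau\\&\le\mathbf E\sum_e\iint\Big[\langle\mathbf 1_{\mathcal A},T_t\mathbf 1_{\mathcal B}\rangle+Ct\,\frac{|\mathcal A|+|\mathcal B|}2\Big]d\sigma\,d\tau\le\frac14+Ct\,\Theta.\end{aligned}$$

Hence $\Theta\ge1/(4Ct)$, which gives the assertion. ∎

*Proof of Theorem 6.2:* We may assume that $n^4\lambda\varepsilon$ is smaller than any given absolute constant. Let $r=\sqrt{\varepsilon/\lambda}$. Replace each form by its affine part at the origin. Minima and averages do not increase errors, so the output changes by at most $2\lambda r^2$ on $\{|x|\le2r\}$. Subtract $c_0$, substitute $rx$ for $x$, and divide by $r$. This gives an expansion of size $K$ with affine forms, whose output $G$ satisfies

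$$|G(x)-\lambda_{\min}(x)|\le\delta^2\quad(|x|\le2),\qquad\text{where }\delta^2=5\sqrt{\lambda\varepsilon}. \tag{22}$$

For a unit vector $a\in\mathbb R^k$, define a random walk from the last entry down to a form. At an average, the walk uses the given weights. At a minimum, it moves to the argument that is smaller at $-aa^T$, with a fixed rule for ties. Let $g_a$ be the expected form reached, which is an affine function. Telescoping along the walk gives

$$g_a(x)-G(x)=\sum_eu_e(a)\,v_e(x). \tag{23}$$

The sum runs over the at most $2K$ edges leaving minima. Here $u_e(a)$ is the probability of using $e$, and $v_e(x)\ge0$ is the increase in value along $e$. In particular, $g_a\ge G$, with equality at $-aa^T$.

For a unit vector $b$ and $|\tau|\le1/4$,

$$\lambda_{\min}(-aa^T+\tau bb^T)=-1+\tau(a\cdot b)^2+O(\tau^2).$$

Take $\tau=\pm\delta$ and use (22). The linear part of $g_a$ then has value $(a\cdot b)^2+O(\delta)$ at $bb^T$. Taking $b=a$ gives $g_a(0)=O(\delta)$. Since $\lambda_{\min}(bb^T)=0$, (23) becomes

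$$\sum_eu_e(a)\,v_e(bb^T)=(a\cdot b)^2+O(\delta),$$

with an absolute implied constant.

Now restrict to

$$a=\frac{(a_1,\dots,a_p,1)}{\sqrt{p+1}},\qquad b=\frac{(b_1,\dots,b_p,-t)}{\sqrt{p+t^2}},\qquad a_j,b_j\in\mathbb S^3,$$

and multiply by $(p+1)(p+t^2)/t^2$. The result is $(1-y/t)^2+O(p^2\delta/t^2)$. Choose $t=C'p\sqrt\delta$, with $C'$ large enough that the error is at most $1/8$. After multiplication by $8/9$, the hypotheses of Lemma 6.3 hold. The theorem follows, because $t=O(p(\lambda\varepsilon)^{1/8})$ and $p^2\le n$. ∎

Three questions remain open here. The first is whether the dependence on depth can be removed from Theorem 4.3. The second is whether the exponent in Theorem 6.2 can be made linear in $n$ for some easily computed value function. The third is whether short undistributed expansions can be maintained directly during backward propagation, without first evaluating the solution by another method.
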